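\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}

\title{THE IMPLEMENTABILITY OF RIGHTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines which finite systems of rights over pairs of outcomes are honoured by some social choice rule that is implementable in pure Nash equilibrium on the unrestricted domain. Rights may be positive or negative, and may belong to individuals or to coalitions. With three or more players, two graph conditions are necessary and sufficient. With two players, a system is implementable if and only if it is honoured by one of three elementary mechanisms: delegation, consent to leave a status quo, or mutual veto among three outcomes. Consequently, for $1\leqslant k\leqslant n/2$, some implementable rule makes every coalition of $k$ of the $n$ players decisive over a pair if and only if $n\geqslant3$ and there are at least $2(n-2k+2)$ outcomes. The case $k=1$ is the theorem of Hermida-Rivera (2025). In that case, two strategies per player suffice if and only if either $n\geqslant8$ and there are at least $2n$ outcomes, or $n=7$ and there are at least $15$.
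\end{abstract}

\noindent\emph{Keywords:} rights, liberalism, Nash implementation, coalitions.

\noindent\emph{JEL codes:} D71, D82.

\section{Introduction}\label{sec.int}

\textsc{Since the work of Sen} (1970), a right has often been modelled as authority over a pair of outcomes. Sen showed that such rights can clash with the Pareto principle, Batra and Pattanaik (1972) extended the clash to rights held by groups, and Gibbard (1974) showed that rights can clash with one another. Even rights that never clash are stated in terms of preferences that the planner does not observe. Following Maskin (1999), one should therefore ask whether they are honoured by the Nash equilibria of some mechanism.

Hermida-Rivera (2025) answered this question for one kind of rights. He calls a rule \emph{choice liberal} if every player controls a pair of outcomes in two ways: the outcome he strictly prefers is selected, and the other is rejected. He links these two requirements to Berlin's (1958) positive and negative liberty. His theorem states that, with $n$ players and unrestricted preferences, choice liberalism is compatible with Nash implementability exactly when $n\geqslant3$ and there are at least $2n$ outcomes. Because the two liberties are bundled, the players' pairs have to be disjoint, and his mechanism relies on this.

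This note answers the question for every finite list of rights over pairs, called a \emph{constitution}. Positive and negative rights are granted separately, may apply in one direction only, may overlap in any pattern, and may be held by any coalition. Negative rights define a directed graph on the outcomes, and the answer is read from that graph.

Theorem~\ref{th.main} is the main result. With three or more players, it gives two necessary and sufficient conditions and a formula for the largest implementable rule that honours the constitution. It implies that negative rights can then be implemented whenever any rule at all honours them, and it identifies the only further obstacle that positive rights create. With two players, it reduces all mechanisms to three elementary ones: any implementable constitution is honoured by one of them. Corollary~\ref{co.kn} recovers Hermida-Rivera's theorem and extends it to every family of coalitions. His bound $2n$ becomes twice a chromatic number, which Lov\'asz (1978) computed for coalitions of a fixed size.

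Theorem~\ref{th.bit} strengthens the constructive half of Hermida-Rivera's theorem. His mechanism gives each player $2n$ strategies. Two strategies are enough for the same rule when $n\geqslant8$. They are enough for no choice liberal rule when $n\leqslant6$, and seven players need exactly one spare outcome.

Several strands of earlier work are related. Moore and Repullo (1990), Dutta and Sen (1991) and Danilov (1992) characterise the implementability of a \emph{given} rule. A constitution only bounds the rule from above and below, so here the rule must be found as well. Peleg (1998), Peleg, Peters and Storcken (2002) and Peleg and Winter (2002) model rights by effectivity functions, which record what coalitions can force. The rights studied here instead restrict the selected outcomes at each preference profile. Korpela, Lombardi and Vartiainen (2020) use coalitional rights to move between outcomes as the instrument of implementation, whereas here rights are its goal.

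The proof of Theorem~\ref{th.main} has three parts. The first treats three or more players. Its mechanism is of the kind used by Maskin (1999) and Moore and Repullo (1990), with a modulo game as in Saijo (1988); the main step is to show that equilibria exist. The second constructs the three two-player mechanisms. The third shows that no others are needed. It combines the tightness of Nash solvable two-player game forms (Gurvich, 1975; Abdou, 1995) with the observation that negative rights order outcomes by Isbell's (1958) desirability relation.

Section~\ref{sec.env} describes the environment, Section~\ref{sec.mech} mechanisms, and Section~\ref{sec.ax} the axioms. Section~\ref{sec.th} contains the results and their proofs, and Section~\ref{sec.ex} gives examples.

\section{The Environment}\label{sec.env}

Let $N=\{1,\dots,n\}$, with $n\geqslant2$, be the set of \emph{players}, and let $\Omega$ be a non-empty, possibly infinite, set of \emph{outcomes}. A \emph{coalition} is a non-empty subset of $N$. Let $\mathcal R$ be the set of all profiles $R=(R_i)_{i\in N}$ of complete and transitive relations on $\Omega$, with strict parts $P_i$ and indifference parts $I_i$. A \emph{rule} is a map $\sigma:\mathcal R\to2^\Omega\setminus\{\emptyset\}$.

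A \emph{right} is a triple $(K,x,y)$, where $K$ is a coalition and $x\neq y$ are outcomes. The players in $K$ are its \emph{members}. A \emph{constitution} is a pair $\C=(\C^+,\C^-)$ of finite sets of rights, called \emph{positive} and \emph{negative}. Both kinds concern the fate of $x$: a positive right secures $x$ when $K$ prefers it to $y$, and a negative right rejects $x$ when $K$ prefers $y$.

Each negative right $(K,x,y)$ is also called an \emph{arrow} from $x$ to $y$ with \emph{label} $K$. The following terms refer to this graph.
\begin{itemize}
\item $O(x)$ is the set of endpoints of the arrows starting at $x$. The outcome $x$ is \emph{unopposed} if $O(x)=\emptyset$.
\item A set $X\subseteq\Omega$ is \emph{closed} if every arrow starting in $X$ ends in $X$. It is \emph{$i$-closed} if this holds for the arrows labelled $\{i\}$. The smallest $i$-closed set containing $x$ is $\cl_i(x)$.
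\item A \emph{sink} is a minimal non-empty closed set.
\item A \emph{cycle} is a sequence of arrows $(K_1,x_1,x_2),\dots,(K_r,x_r,x_1)$ in which $x_1,\dots,x_r$ are distinct.
\item A set of rights has a \emph{common member} if some player is a member of all of them.
\end{itemize}
Since there are finitely many arrows, every sink and every set $\cl_i(x)$ is finite, and some sink can be reached from every outcome. Distinct sinks are disjoint, and any two outcomes in one sink can be reached from each other.

\section{Mechanisms}\label{sec.mech}

A \emph{mechanism} $\gamma=(S,\eta)$ consists of a product $S=\prod_{i\in N}S_i$ of non-empty strategy sets and a map $\eta:S\to\Omega$. Player $i$'s \emph{attainable set} at $s\in S$ is
\[
A_i(s)=\{\eta(s_i',s_{-i})\mid s_i'\in S_i\}.
\]
It contains $\eta(s)$ and does not depend on $s_i$. The profile $s$ is a (pure) \emph{Nash equilibrium} at $R$ if $\eta(s)R_iy$ for all $i\in N$ and all $y\in A_i(s)$. Write $e_\gamma(R)$ for the set, possibly empty, of equilibrium outcomes at $R$.

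\section{The Axioms}\label{sec.ax}

\begin{axiom}[Respect for rights]
A correspondence $\sigma:\mathcal R\to2^\Omega$ \emph{honours} $\C$ if, for every $R\in\mathcal R$,
\begin{align*}
(K,x,y)\in\C^+\text{ and }xP_iy\text{ for all }i\in K&\quad\Longrightarrow\quad x\in\sigma(R),\\
(K,x,y)\in\C^-\text{ and }yP_ix\text{ for all }i\in K&\quad\Longrightarrow\quad x\notin\sigma(R).
\end{align*}
\end{axiom}

A coalition $K$ is \emph{decisive} over two distinct outcomes $x,y$ if the rule honours both $(K,x,y)$ and $(K,y,x)$, each as a positive and as a negative right. A rule is \emph{choice liberal} if every one-player coalition is decisive over some pair.\footnote{This is the definition that Hermida-Rivera (2025) states in words and uses in his proof. His displayed formula shows only one direction of the pair. One-directional rights are also covered by Theorem~\ref{th.main}.} The weak Pareto principle is another special case: it gives $N$ every negative right on a finite $\Omega$.

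\begin{axiom}[Nash implementability; Maskin, 1999]
A rule $\sigma$ is \emph{Nash implementable} if $\sigma=e_\gamma$ for some mechanism $\gamma$.
\end{axiom}

A constitution is \emph{consistent} if some rule honours it, and \emph{implementable} if some Nash implementable rule does. The results use three conditions on a constitution.
\begin{itemize}
\item[(C1)] There is a sink in which each cycle has a common member.
\item[(C2)] If $(K,x,y)\in\C^+$ and $(J,x,z)\in\C^-$, then $z=y$ and $J\cap K\neq\emptyset$.
\item[(C3)] If $(K,x,y)\in\C^+$ and $(J,x,z)\in\C^-$, then $z=y$ and $\{x,y\}$ is $i$-closed for some $i\in J\cap K$.
\end{itemize}
In (C1), different cycles may have different common members. Three further conditions are used when $n=2$.
\begin{itemize}
\item[(D)] \emph{Delegation.} There are a player $i$ and a finite non-empty closed set $X$ such that $i$ is a member of every arrow starting in $X$, and every $(K,x,y)\in\C^+$ has $i\in K$ and $\{x,y\}=X$.
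\item[(Q)] \emph{Status quo.} There is an unopposed outcome $z$ such that every $(K,x,y)\in\C^+$ with $x\neq z$ has $K=N$, $y=z$ and $O(x)\subseteq\{z\}$.
\item[(V)] \emph{Veto.} There is a closed set $X$ of three outcomes with the following properties. Every arrow starting in $X$ is labelled $N$. Any distinct $x,y\in X$ satisfy $O(x)\subseteq\{y\}$ or $O(y)\subseteq\{x\}$. Every $(K,x,y)\in\C^+$ has $K=N$, $\{x,y\}\subseteq X$ and $O(x)\subseteq\{y\}$.
\end{itemize}

\section{The Theorems}\label{sec.th}

\subsection{Arbitrary Constitutions}

\begin{theorem}\label{th.main}
Let $\C$ be a constitution.
\begin{enumerate}
\item[(i)] If $n\geqslant3$, then $\C$ is implementable if and only if it satisfies \textup{(C1)} and \textup{(C3)}. In that case,
\[
\rho(R)=\bigl\{x\in\Omega\mid(\forall(K,x,y)\in\C^-)(\exists i\in K)(\forall z\in\cl_i(y))(xR_iz)\bigr\}
\]
is a Nash implementable rule that honours $\C$, and it contains every other such rule at every profile.
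\item[(ii)] If $n=2$, then $\C$ is implementable if and only if it satisfies \textup{(D)}, \textup{(Q)} or \textup{(V)}.
\end{enumerate}
\end{theorem}

The proof uses two lemmas, valid for all $n\geqslant2$. The first translates rights into properties of attainable sets.

\begin{lemma}\label{le.loc}
Let $\gamma$ be a mechanism.
\begin{enumerate}
\item[(a)] $e_\gamma$ honours all negative rights if and only if, for every $s\in S$ and every arrow $(K,\eta(s),y)$, some $i\in K$ has $y\in A_i(s)$. In that case every $A_i(s)$ is $i$-closed.
\item[(b)] $e_\gamma$ honours a positive right $(K,x,y)$ if and only if some $s\in S$ has $\eta(s)=x$, $A_i(s)\subseteq\{x,y\}$ for all $i\in K$, and $A_i(s)=\{x\}$ for all $i\notin K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x=\eta(s)$ and let $(K,x,y)$ be an arrow. If some $i\in K$ can attain $y$, then $xR_iy$ whenever $s$ is an equilibrium, so the right is not violated. If none can, let the members of $K$ rank $y$ first and $x$ second, and let all others rank $x$ first. Then $s$ is an equilibrium that violates the right. For the last assertion, apply the condition to each profile $(s_i',s_{-i})$, at which $i$'s attainable set is still $A_i(s)$.

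(b) Such an $s$ is an equilibrium whenever all members of $K$ prefer $x$ to $y$. Conversely, let the members of $K$ rank $y$ strictly last and $x$ strictly second to last, and let all others rank $x$ strictly last. The right requires an equilibrium with outcome $x$, and any such equilibrium has the stated attainable sets.
\end{proof}

The second lemma describes consistency. Its cycle argument is classical, and is adapted from work on coherent rights and acyclic aggregation (Suzumura, 1978; Ferejohn and Fishburn, 1979).

\begin{lemma}\label{le.con}
A constitution is consistent if and only if it satisfies \textup{(C1)} and \textup{(C2)}.
\end{lemma}

\begin{proof}
Suppose (C1) fails. Then no outcome is unopposed, so $\Omega$ is finite. In each sink, select the arrows of one cycle with no common member. For each outcome off these cycles, select the first arrow of a shortest path to them. Exactly one selected arrow starts at each outcome, and the selected arrows form no other cycles. Hence the selected arrows of which a given player $i$ is a member form no cycle. So there is a strict ordering for $i$ that ranks the endpoint of each of them above its starting point. At this profile every outcome is rejected, and no rule honours $\C$.

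Suppose (C2) fails for $(K,x,y)\in\C^+$ and $(J,x,z)\in\C^-$. If $z\neq y$, let everyone have $zP_ixP_iy$. If $z=y$ and $J\cap K=\emptyset$, let $K$ prefer $x$ to $y$ and let $J$ prefer $y$ to $x$. Either way, $x$ must be both selected and rejected.

Conversely, assume (C1) and (C2), and let $\sigma(R)$ consist of all outcomes that no negative right rejects at $R$. By (C2), $\sigma$ honours the positive rights. If all outcomes of the sink in (C1) were rejected, the rejecting arrows would contain a cycle, whose common member would have cyclic strict preferences. Thus $\sigma(R)\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
The proof consists of three statements.

\begin{statement}
Part \textup{(i)} holds.
\end{statement}

Let $n\geqslant3$. Call $(x,(Y_i)_{i\in N})$ a \emph{configuration} if each $Y_i$ is an $i$-closed set containing $x$, and every arrow $(K,x,y)$ has $y\in\bigcup_{i\in K}Y_i$. For instance, $(x,(\Omega,\dots,\Omega))$ is a configuration. A configuration is \emph{stable} at $R$ if $xR_iy$ for all $i\in N$ and all $y\in Y_i$.

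\begin{claim}\label{cl.conf}
$x\in\rho(R)$ if and only if some configuration with outcome $x$ is stable at $R$.
\end{claim}

Given a stable configuration and an arrow $(K,x,y)$, some $i\in K$ has $y\in Y_i$, and hence $\cl_i(y)\subseteq Y_i$. So $x\in\rho(R)$. Conversely, let $x\in\rho(R)$. Let $Y_i$ be the union of $\{x\}$ and all the sets $\cl_i(y)$, $y\in\Omega$, that contain nothing $i$ strictly prefers to $x$. By the definition of $\rho$, every arrow $(K,x,y)$ has $y\in Y_i$ for some $i\in K$. In particular, the arrows labelled $\{i\}$ that start at $x$ end in $Y_i$, so $Y_i$ is $i$-closed. This gives a stable configuration.

\begin{claim}
If a Nash implementable rule $\sigma$ honours $\C$, then \textup{(C1)} and \textup{(C3)} hold, and $\sigma(R)\subseteq\rho(R)$ for all $R$.
\end{claim}

Lemma~\ref{le.con} gives (C1). Fix an implementing mechanism. Let $(K,x,y)\in\C^+$ and $(J,x,z)\in\C^-$, and take $s$ as in Lemma~\ref{le.loc}(b). By Lemma~\ref{le.loc}(a), $z\in A_i(s)$ for some $i\in J$. Since $z\neq x$, this forces $i\in K$, $z=y$ and $A_i(s)=\{x,y\}$. That set is $i$-closed, so (C3) holds. Finally, Lemma~\ref{le.loc}(a) makes $(\eta(s),(A_i(s))_{i\in N})$ a configuration for every $s$, and it is stable when $s$ is an equilibrium. Claim~\ref{cl.conf} gives the inclusion.

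\begin{claim}\label{cl.mech}
Some mechanism $\gamma$ has $e_\gamma=\rho$.
\end{claim}

Each player $i$ either \emph{endorses} a configuration or \emph{bids} a pair $(z_i,k_i)\in\Omega\times N$. The outcome is determined as follows.
\begin{enumerate}
\item If everyone endorses the same $(x,(Y_i))$, the outcome is $x$.
\item If everyone but $j$ endorses the same $(x,(Y_i))$ and $j$ does not, the outcome is $z_j$ when $j$ bids some $z_j\in Y_j$, and $x$ otherwise.
\item In all other cases, let $h\in N$ be congruent modulo $n$ to the sum of the numbers bid. The outcome is $z_h$ if $h$ bids, and an outcome fixed in advance otherwise.
\end{enumerate}
This is well defined because $n-1$ players are a strict majority.

In case 1, $A_i(s)=Y_i$ for every $i$. In case 2, $A_j(s)=Y_j$. Any $i\neq j$ who switches to a bid then brings about case 3, because $j$ and a third player do not endorse a common configuration. He can choose his number so that $h=i$, and so $A_i(s)=\Omega$. In case 3, any bid by any player keeps the profile in case 3, so all attainable sets equal $\Omega$.

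In each case, $(\eta(s),(A_i(s))_{i\in N})$ is a configuration. This is immediate in cases 1 and 3. In case 2, an arrow starting at $\eta(s)\in Y_j$ either has a member other than $j$, who can attain everything, or is labelled $\{j\}$ and ends in $Y_j$. Every equilibrium therefore yields a stable configuration. Conversely, unanimous endorsement of a stable configuration is an equilibrium. By Claim~\ref{cl.conf}, $e_\gamma=\rho$.

\begin{claim}\label{cl.ne}
If \textup{(C1)} holds, then $\rho(R)\neq\emptyset$ for all $R$.
\end{claim}

Let $X$ be the sink in (C1). The proof has two steps.

The first step makes individual rights transitive on $X$. Suppose $x,y,z\in X$ are distinct, $(\{i\},x,y)$ and $(\{i\},y,z)$ are arrows, and $(\{i\},x,z)$ is not. Add it. This changes no closed or $j$-closed set, for any $j$. It does not change $\rho$ either, since $\cl_i(z)\subseteq\cl_i(y)$.

Any new cycle consists of the new arrow and a path from $z$ to $x$. If the path avoids $y$, it forms an old cycle with $(\{i\},x,y)$ and $(\{i\},y,z)$. If it visits $y$, its part from $z$ to $y$ forms an old cycle with $(\{i\},y,z)$, and its part from $y$ to $x$ forms an old cycle with $(\{i\},x,y)$. Each of these old cycles has a common member, who can only be $i$. So $i$ is a common member of the new cycle, and $X$ still satisfies (C1). After finitely many additions, $(\{i\},x,z)$ is an arrow for all $i\in N$, $x\in X$ and $z\in\cl_i(x)\setminus\{x\}$.

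The second step is by contradiction. Suppose $\rho(R)\cap X=\emptyset$, and let $b_i(x)$ be a best outcome for $i$ in $\cl_i(x)$. Select one arrow starting at each $x\in X$. If $b_i(x)P_ix$ for some $i$, select $(\{i\},x,b_i(x))$ for one such $i$, and say it is of the \emph{first kind}. Otherwise, as $x\notin\rho(R)$, there is an arrow $(K,x,y)$ with $b_i(y)P_ix$ for all $i\in K$. Select it, and say it is of the \emph{second kind}.

The selected arrows contain a cycle in $X$. Let $i$ be a common member of it, and consider one of its arrows, from $x$ to $y$. If it is of the first kind, its label is $\{i\}$ and $y=b_i(x)$, so $b_i(y)I_ib_i(x)$ and $yP_ix$. If it is of the second kind, then $b_i(y)P_ixI_ib_i(x)$. Thus $b_i$ never worsens along the cycle, and it strictly improves on arrows of the second kind. Hence all arrows of the cycle are of the first kind. But then $P_i$ is cyclic, a contradiction.

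\begin{claim}\label{cl.hon}
If \textup{(C3)} holds, then $\rho$ honours $\C$.
\end{claim}

Negative rights are honoured because $y\in\cl_i(y)$. Let $(K,x,y)\in\C^+$, and let $xP_iy$ for all $i\in K$. By (C3), every arrow starting at $x$ ends at $y$ and has a member $i\in K$ with $\cl_i(y)\subseteq\{x,y\}$. So $x\in\rho(R)$.

Claims~\ref{cl.mech}--\ref{cl.hon} give sufficiency, which completes part (i).

\begin{statement}
If $n=2$ and \textup{(D)}, \textup{(Q)} or \textup{(V)} holds, then $\C$ is implementable.
\end{statement}

It is enough to find a mechanism that meets the conditions of Lemma~\ref{le.loc} and has an equilibrium at every $R$.

Under (D), let $i$ choose any outcome in $X$, and give his opponent a single strategy. Player $i$'s attainable set is always $X$, and his opponent's is a singleton. The conditions of Lemma~\ref{le.loc} follow from (D), and choosing a best outcome for $i$ in $X$ is an equilibrium.

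Under (Q), let $X$ consist of $z$ and all $x$ for which some $(K,x,y)$ is a positive right. Each player names an element of $X$. The outcome is that element if they agree, and $z$ if they do not. When both name $z$, both attainable sets are $\{z\}$, so this is always an equilibrium. When both name $x\neq z$, both attainable sets are $\{x,z\}$, and $O(x)\subseteq\{z\}$. All other profiles yield the unopposed outcome $z$. Hence the conditions of Lemma~\ref{le.loc} hold.

Under (V), each player names an ordered pair $(x,y)$ of distinct elements of $X$ with $O(x)\subseteq\{y\}$, thereby vetoing the third element. By (V), each two-element subset of $X$ can be named in some order. If the players name different subsets, the outcome is their common element. Otherwise, it is the first entry of player 1's pair. Each player's attainable set is then the subset named by his opponent.

If the subsets differ, they cover $X$, and all arrows starting in $X$ are labelled $N$ and end in $X$. If they coincide and player 1 names $(x,y)$, the outcome is $x$ and both players can attain $y$. So the condition of Lemma~\ref{le.loc}(a) holds. For a positive right $(N,x,y)$, the condition of Lemma~\ref{le.loc}(b) holds when both name $(x,y)$. Finally, given $R$, write $X=\{w,x,y\}$ so that $w$ is worst in $X$ for player 2 and $xR_1y$. It is an equilibrium for player 1 to name $\{x,w\}$ and player 2 to name $\{x,y\}$.

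\begin{statement}
If $n=2$ and $\C$ is implementable, then \textup{(D)}, \textup{(Q)} or \textup{(V)} holds.
\end{statement}

Fix a mechanism that implements a rule honouring $\C$, and let $\{i,j\}=\{1,2\}$. Define
\[
\W_i=\{Y\subseteq\Omega\mid A_i(s)\subseteq Y\text{ for some }s\in S\}.
\]
These are the sets to which player $i$ can be confined by his opponent. Write $Y-x$ for $Y\setminus\{x\}$ and $Y+y$ for $Y\cup\{y\}$.

\begin{claim}\label{cl.w}
The families $\W_1,\W_2$ have the following properties.
\begin{enumerate}
\item[(a)] If $Y_1\in\W_1$ and $Y_2\in\W_2$, there is $x\in Y_1\cap Y_2$ such that every arrow $(K,x,y)$ has $y\in\bigcup_{k\in K}Y_k$.
\item[(b)] $Y\in\W_i$ if and only if $\Omega\setminus Y\notin\W_j$.
\item[(c)] If $Y\in\W_i$, $x\in Y$, $y\notin Y$ and $y$ can be reached from $x$, then $Y-x+y\in\W_i$.
\item[(d)] If $Y\in\W_i$, $x\in Y$, $y\notin Y$ and $(\{i\},x,y)$ is an arrow, then $Y-x\in\W_i$.
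\end{enumerate}
\end{claim}

For (a), combine a strategy of player 2 that confines 1 to $Y_1$ with a strategy of player 1 that confines 2 to $Y_2$, and apply Lemma~\ref{le.loc}(a).

For (b), part (a) rules out having both $Y\in\W_i$ and $\Omega\setminus Y\in\W_j$. To see that one of them holds, let $j$ strictly prefer every outcome in $Y$ to every outcome outside it, and let $i$ do the opposite. Take an equilibrium $s$. If $\eta(s)\in Y$, then $A_i(s)\subseteq Y$. Otherwise, $A_j(s)\subseteq\Omega\setminus Y$.

For (c), use induction on the length of a shortest path from $x$ to $y$. Suppose it is one arrow and $Y-x+y\notin\W_i$. By (b), $Y'=\Omega\setminus(Y-x+y)$ lies in $\W_j$. But $Y\cap Y'=\{x\}$ and $y\notin Y\cup Y'$, contradicting (a). For a longer path, let $w$ be its second outcome. If $w\notin Y$, replace $x$ by $w$ and then $w$ by $y$. If $w\in Y$, replace $w$ by $y$ and then $x$ by $w$. Each replacement stays in $\W_i$ by induction.

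For (d), an attainable set $A_i(s)\subseteq Y$ is $i$-closed and omits $y$, so it omits $x$.

\begin{claim}\label{cl.sink}
Every finite closed set $Z\in\W_1$ contains a sink whose arrows have a common member.
\end{claim}

Among the subsets of $Z$ in $\W_1$, choose one, $Y$, of least size. It is non-empty. Some sink $X\subseteq Z$ can be reached from an element of $Y$, so by Claim~\ref{cl.w}(c) we may assume that $Y$ meets $X$.

Suppose the arrows of $X$ have no common member. Then one is labelled $\{1\}$ and another $\{2\}$, and $|X|\geqslant2$. By Claim~\ref{cl.w}(c), both $\W_1$ and $\W_2$ are invariant under exchanging any two elements of $X$, and so under every permutation of $X$. Claim~\ref{cl.w}(d) therefore extends to all distinct $x,y\in X$ and both players: $x$ can be removed from any set in $\W_i$ that omits $y$.

Take $x\in X\cap Y$ and $y\in X-x$. By minimality, $Y-x\notin\W_1$, so $y\in Y$. By Claim~\ref{cl.w}(b), $(\Omega\setminus Y)+x\in\W_2$. This set omits $y$, so $\Omega\setminus Y\in\W_2$. Since $Y\in\W_1$, this contradicts Claim~\ref{cl.w}(b).

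\begin{claim}
One of \textup{(D)}, \textup{(Q)} and \textup{(V)} holds.
\end{claim}

Suppose first that $\C^+=\emptyset$. If some outcome is unopposed, (Q) holds. Otherwise $\Omega$ is finite, and Claim~\ref{cl.sink} with $Z=\Omega$ gives (D).

Now let $\C^+\neq\emptyset$, and let $E$ be the family of two-element sets in $\W_1\cap\W_2$. By Lemma~\ref{le.loc}(b) and (C2), every $(K,x,y)\in\C^+$ satisfies
\begin{equation}\label{eq.pos}
\{x,y\}\in E,\qquad O(x)\subseteq\{y\},\qquad \{x\}\in\W_k\ \text{ if }k\in N\setminus K.
\end{equation}
Call $x$ \emph{anchored} if $\{x\}\in\W_1\cup\W_2$. By Claim~\ref{cl.w}(a), any two sets in $E$ intersect, and an anchored outcome belongs to all of them. A non-empty family of pairwise intersecting two-element sets either consists of the three sides of a triangle or has a common element.

Suppose $E$ consists of the sides of a triangle $X$. No outcome is anchored, so by \eqref{eq.pos} the positive rights are as required in (V). As no attainable set is a singleton, each side is itself an attainable set of each player $i$, and so is $i$-closed. Each singleton in $X$, being the intersection of two sides, is $i$-closed too. Hence all arrows starting in $X$ are labelled $N$. Claim~\ref{cl.w}(a), applied to the two sides through $x\in X$, gives $O(x)\subseteq X$. Applied to $Y_1=Y_2=\{x,y\}$, it gives $O(x)\subseteq\{y\}$ or $O(y)\subseteq\{x\}$. So (V) holds.

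Suppose instead that $Z=\bigcap_{Y\in E}Y$ is non-empty. Then $Z$ is closed. Indeed, if an arrow led from $z\in Z$ to $w\notin Z$, some $Y\in E$ would omit $w$, and Claim~\ref{cl.w}(c) would put $Y-z+w$ in $E$, although it omits $z$. Moreover, by \eqref{eq.pos}, condition (Q) holds whenever some $z\in Z$ is unopposed and no other outcome is anchored. This settles the case $|Z|=1$. Otherwise $Z=\{a,b\}$ and $E=\{Z\}$, and there are three cases.
\begin{itemize}
\item \emph{Neither outcome is anchored.} Then every positive right has $K=N$. Take the sink in $Z$ given by Claim~\ref{cl.sink}. If it is a singleton, (Q) holds. If it is $Z$, (D) holds.
\item \emph{Only one, say $a$, is anchored.} An arrow from $a$ to $b$ would anchor $b$, by Claim~\ref{cl.w}(c). So $a$ is unopposed, and (Q) holds.
\item \emph{Both are anchored.} By Claim~\ref{cl.w}(a), $\{a\}$ and $\{b\}$ lie in the same family $\W_j$, and neither lies in $\W_i$. By \eqref{eq.pos}, $i$ is a member of every positive right. Claim~\ref{cl.w}(a), with $Y_i=Z$ and $Y_j=\{a\}$ or $\{b\}$, shows that $i$ is a member of every arrow starting in $Z$. So (D) holds.\qedhere
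\end{itemize}
\end{proof}

Conditions (C2) and (C3) are vacuous when one kind of right is absent. Lemma~\ref{le.con} and Theorem~\ref{th.main} therefore give the following.

\begin{corollary}\label{co.free}
If $n\geqslant3$, every consistent constitution with only negative rights is implementable, and so is every constitution with only positive rights.
\end{corollary}

For a non-empty family $\mathcal K$ of coalitions, let $\chi(\mathcal K)$ be the least number of classes into which $\mathcal K$ can be divided so that any two coalitions in one class intersect. Lov\'asz (1978) proved that $\chi(\mathcal K)=n-2k+2$ when $\mathcal K$ consists of all coalitions of size $k$ and $1\leqslant k\leqslant n/2$.

\begin{corollary}\label{co.kn}
Some Nash implementable rule makes every $K\in\mathcal K$ decisive over some pair if and only if
\[
|\Omega|\geqslant2\chi(\mathcal K)\qquad\text{and}\qquad\bigl(n\geqslant3\ \text{ or }\ \chi(\mathcal K)=1\bigr).
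\]
For all coalitions of size $k$, where $1\leqslant k\leqslant n/2$, this means $n\geqslant3$ and $|\Omega|\geqslant2(n-2k+2)$.
\end{corollary}

\begin{proof}
Given such a rule, fix one pair for each $K\in\mathcal K$ and form the corresponding constitution. By (C2), any two of these pairs are equal or disjoint, and coalitions with the same pair intersect. Hence $|\Omega|\geqslant2\chi(\mathcal K)$. If $n=2$ and $\chi(\mathcal K)>1$, then $\{1\},\{2\}\in\mathcal K$. Each player then holds positive rights on his own in both directions of a pair, which (D), (Q) and (V) all exclude.

Conversely, assign disjoint pairs to the $\chi(\mathcal K)$ classes, and make each coalition decisive over the pair of its class. Each pair is a sink, and each cycle consists of two arrows with intersecting labels. So (C1) and (C3) hold, which settles $n\geqslant3$. If $n=2$ and $\chi(\mathcal K)=1$, one player belongs to every coalition in $\mathcal K$, and (D) holds.
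\end{proof}

The case $k=1$ is Hermida-Rivera's (2025) theorem. The next corollary shows that the criterion for three or more players cannot be replaced by a polynomial-time test unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}
Let a finite $\Omega$ and a constitution be given as lists. Implementability is decidable in polynomial time if $n=2$, and is coNP-complete for each fixed $n\geqslant3$.
\end{corollary}

\begin{proof}
Conditions (Q) and (V) are checked by trying all outcomes and all triples. For (D), it is enough to try all pairs and all sinks. If $n\geqslant3$, (C3) is checked directly, and a failure of (C1) is certified by one cycle in each sink. So the problem is in coNP.

Fortune, Hopcroft and Wyllie (1980) proved that it is NP-complete to decide whether a directed graph with distinct vertices $a,b,c,d$ has vertex-disjoint paths from $a$ to $b$ and from $c$ to $d$. Label all its arcs $N$, add the arrows $(\{1\},b,c)$ and $(\{2\},d,a)$, and let $\C^+=\emptyset$. The paths exist if and only if some cycle uses both new arrows, that is, some cycle has no common member. If $a,b,c,d$ do not lie in one strongly connected component, the paths do not exist, and we output the empty constitution. Otherwise, restrict the outcomes and arrows to that component, which becomes the only sink. The resulting constitution is implementable if and only if the paths do not exist.
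\end{proof}

\subsection{Two Strategies per Player}

\begin{theorem}\label{th.bit}
Some choice liberal rule is Nash implemented by a mechanism with at most two strategies per player if and only if
\[
(n\geqslant8\ \text{ and }\ |\Omega|\geqslant2n)\qquad\text{or}\qquad(n=7\ \text{ and }\ |\Omega|\geqslant15).
\]
\end{theorem}

\begin{proof}
Necessity and sufficiency are proved in turn.

\begin{statement}
The condition is necessary.
\end{statement}

Let player $i$ be decisive over $\{x_i,y_i\}$. By (C2), these pairs are disjoint, so $|\Omega|\geqslant2n$. By Lemma~\ref{le.loc}(a), whenever the outcome lies in $i$'s pair, he can attain the other element. So each player has exactly two strategies, say $S_i=\{-1,1\}$, and
\begin{equation}\label{eq.flip}
\text{if $\eta(s)\in\{x_i,y_i\}$, then switching $s_i$ yields the other element of $\{x_i,y_i\}$.}
\end{equation}
By Lemma~\ref{le.loc}(b), there is a profile $p^i$ with outcome $x_i$ at which no $j\neq i$ can change the outcome. Let $B_i$ be the set of profiles that differ from $p^i$ in at most one coordinate other than $i$, with coordinate $i$ unrestricted. By \eqref{eq.flip}, $\eta(B_i)=\{x_i,y_i\}$. The sets $B_i$ are thus disjoint, and each has $2n$ elements. Hence $2n^2\leqslant2^n$, which fails for $2\leqslant n\leqslant6$.

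It remains to exclude $n=7$ with $|\Omega|=14$. Let $q^i$ be $p^i$ with coordinate $i$ replaced by $0$. For $i\neq j$, the profiles $p^i$ and $p^j$ differ in at least three of the five coordinates outside $\{i,j\}$. Otherwise, some profile with $s_i=p^j_i$ and $s_j=p^i_j$ would lie in $B_i\cap B_j$. Thus $q^i\cdot q^j\leqslant-1$, while $q^i\cdot q^i=6$. Therefore
\[
0\leqslant\Bigl\|\sum_iq^i\Bigr\|^2=42+\sum_{i\neq j}q^i\cdot q^j\leqslant0,
\]
and $q^i\cdot q^j=-1$ for all $i\neq j$.

Let $M$ be the square matrix with rows $q^i$. Then $MM^\top=7\,\mathrm{Id}-\mathbf1\mathbf1^\top$ has eigenvalue $7$ six times and eigenvalue $0$ once, and so does $M^\top M$. Hence $M^\top M=7\,\mathrm{Id}-vv^\top$ for some vector $v$ with $Mv=0$. The diagonal entries of $M^\top M$ equal $6$, so $v\in\{-1,1\}^7$ is a strategy profile. As $q^i\cdot v=0$, it differs from $p^i$ in exactly three coordinates other than $i$.

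Measure distance by the number of differing coordinates. Each $B_i$ contains no profile at distance one from $v$, and three at distance two. So the seven disjoint sets $B_i$ cover all $21$ profiles at distance two from $v$.

Let $s$ be obtained from $v$ by switching coordinate $k$. As $|\Omega|=14$, the outcome $\eta(s)$ lies in the pair of some player $h$. Suppose $h\neq k$. Switching $s_h$ then gives a profile at distance two from $v$ whose outcome is in $h$'s pair, so that profile lies in $B_h$. But then $s\in B_h$ too, which is impossible. So $h=k$, and \eqref{eq.flip} gives $\eta(v)\in\{x_k,y_k\}$. This holds for every $k$, although the pairs are disjoint: a contradiction.

\begin{statement}
The condition is sufficient.
\end{statement}

Let $m=n-1$ if $n\geqslant8$, and let $m=7$ if $n=7$. Identify players $1,\dots,m$ with the residues modulo $m$, and let $T_i=\{i+1,i+2,i+4\}$.\footnote{For $m=7$, these are the translates of the quadratic residues, as in Paley's (1933) construction.} Write $\triangle$ for symmetric difference.

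\begin{claim}\label{cl.code}
If $i\neq j$, then $|(T_i\triangle T_j)\setminus\{i,j\}|\geqslant3$.
\end{claim}

The six differences between distinct elements of $\{1,2,4\}$ are $\pm1,\pm2,\pm3$. They are distinct modulo $m\geqslant7$, so $|T_i\cap T_j|\leqslant1$ and $|T_i\triangle T_j|\geqslant4$. Removing $i$ and $j$ loses two elements only if $j\in T_i$ and $i\in T_j$. This requires $m$ to divide a sum of two, possibly equal, elements of $\{1,2,4\}$. Then $m=8$ and $j=i+4$, in which case $T_i\cap T_j=\emptyset$ and four elements remain. This proves the claim.

Fix disjoint pairs $\{x_i,y_i\}$ for $i\in N$ and, if $n=7$, a further outcome $z$. Let $S_i=\{0,1\}$ and $U(s)=\{j\leqslant m\mid s_j=1\}$. A player $i\leqslant m$ is \emph{elected} at $s$ if
\[
|(U(s)\setminus\{i\})\triangle T_i|\leqslant1.
\]
By Claim~\ref{cl.code}, at most one of these players is elected. If none is and $n\geqslant8$, player $n$ is elected. When $i$ is elected, the outcome is $x_i$ if $s_i=0$ and $y_i$ if $s_i=1$. When nobody is elected, it is $z$.

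A player's own strategy never affects whether he is elected. So whenever the outcome is in his pair, he can attain both elements, and the condition of Lemma~\ref{le.loc}(a) holds.

If $i\leqslant m$ and $U(s)\setminus\{i\}=T_i$, then $i$ stays elected after any unilateral deviation. If $n\geqslant8$ and $U(s)=\emptyset$, the same is true of player $n$, because each $T_i$ has three elements. At these profiles the elected player chooses freely within his pair, and nobody else can change the outcome. So the condition of Lemma~\ref{le.loc}(b) holds for both elements of every pair. Such a profile is an equilibrium when the elected player picks an element he weakly prefers. Hence $e_\gamma$ is a choice liberal rule.
\end{proof}

For $n\geqslant8$, the equilibrium outcomes of this mechanism are exactly each player's best outcomes within his own pair. This is the rule that Hermida-Rivera (2025) implements with $2n$ strategies per player.

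\section{Examples}\label{sec.ex}

The first two examples show how a consistent constitution can fail to be implementable. The third shows that none of the two-player conditions can be dropped.

\subsection{Overlapping Negative Rights}

Some flatmates share one bicycle. Either flatmate $i$ takes it ($x_i$) or it stays in the shed ($o$). Each has the negative rights $(\{i\},x_i,o)$ and $(\{i\},o,x_i)$. Thus nobody rides when he would rather leave the bicycle in the shed, and it does not stay there when somebody would rather ride. This is the pattern of pairs in Hermida-Rivera's (2025) first example, where full decisiveness is inconsistent.

The whole outcome set is the only sink, and each cycle consists of the two rights of one flatmate. So the constitution is consistent, and it is implementable with three or more flatmates. With two, it is not. No player is a member of all arrows, so (D) fails. No outcome is unopposed, so (Q) fails. The arrows are not labelled $N$, so (V) fails. By Corollary~\ref{co.free}, adding a third player restores implementability even if he holds no rights.

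\subsection{Rights of a Single Player}

Let $\Omega=\{x,y,z\}$, $\C^+=\{(\{1\},x,y)\}$ and $\C^-=\{(\{1\},x,y),(\{1\},y,z)\}$. Conditions (C1) and (C2) hold, so the constitution is consistent. But $\{x,y\}$ is not $1$-closed, so (C3) fails. In fact, no number of players makes it implementable. At any profile yielding $x$, player 1 must be able to attain $y$, and hence also $z$. If $zP_1xP_1y$, no such profile is an equilibrium, although his positive right requires one.

\subsection{Two Players}

If player 1 is decisive over one pair and there are no other rights, only (D) holds. If there are no negative rights and the positive rights are $(N,a,z)$, $(N,b,z)$ and $(N,c,z)$, for four distinct outcomes, only (Q) holds. If there are no negative rights and the positive rights are $(N,a,b)$, $(N,b,c)$ and $(N,c,a)$, only (V) holds.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
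\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Abdou, J. (1995). Nash and strongly consistent two-player game forms. \emph{International Journal of Game Theory}, 24, 345--356.

Batra, R. N., and Pattanaik, P. K. (1972). On some suggestions for having non-binary social choice functions. \emph{Theory and Decision}, 3, 1--11.

Berlin, I. (1958). \emph{Two Concepts of Liberty}. Clarendon Press.

Danilov, V. (1992). Implementation via Nash equilibria. \emph{Econometrica}, 60, 43--56.

Dutta, B., and Sen, A. (1991). A necessary and sufficient condition for two-person Nash implementation. \emph{Review of Economic Studies}, 58, 121--128.

Ferejohn, J. A., and Fishburn, P. C. (1979). Representations of binary decision rules by generalized decisiveness structures. \emph{Journal of Economic Theory}, 21, 28--45.

Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10, 111--121.

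Gibbard, A. (1974). A Pareto-consistent libertarian claim. \emph{Journal of Economic Theory}, 7, 388--410.

Gurvich, V. A. (1975). The solvability of positional games in pure strategies. \emph{USSR Computational Mathematics and Mathematical Physics}, 15(2), 74--87.

Hermida-Rivera, H. (2025). The implementability of liberalism. arXiv preprint, June 2025.

Isbell, J. R. (1958). A class of simple games. \emph{Duke Mathematical Journal}, 25, 423--439.

Korpela, V., Lombardi, M., and Vartiainen, H. (2020). Do coalitions matter in designing institutions? \emph{Journal of Economic Theory}, 185, 104953.

Lov\'asz, L. (1978). Kneser's conjecture, chromatic number, and homotopy. \emph{Journal of Combinatorial Theory, Series A}, 25, 319--324.

Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66, 23--38.

Moore, J., and Repullo, R. (1990). Nash implementation: A full characterization. \emph{Econometrica}, 58, 1083--1099.

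Paley, R. E. A. C. (1933). On orthogonal matrices. \emph{Journal of Mathematics and Physics}, 12, 311--320.

Peleg, B. (1998). Effectivity functions, game forms, games, and rights. \emph{Social Choice and Welfare}, 15, 67--80.

Peleg, B., Peters, H., and Storcken, T. (2002). Nash consistent representation of constitutions: A reaction to the Gibbard paradox. \emph{Mathematical Social Sciences}, 43, 267--287.

Peleg, B., and Winter, E. (2002). Constitutional implementation. \emph{Review of Economic Design}, 7, 187--204.

Saijo, T. (1988). Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation. \emph{Econometrica}, 56, 693--700.

Sen, A. K. (1970). The impossibility of a Paretian liberal. \emph{Journal of Political Economy}, 78, 152--157.

Suzumura, K. (1978). On the consistency of libertarian claims. \emph{Review of Economic Studies}, 45, 329--342.

\endgroup
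\end{document}
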